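# Lifelong and Almost-Sure Unambitiousness for Boxed Myopic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

The Boxed Myopic AI (BoMAI) of Cohen, Vellambi, and Hutter has no incentive to seek power over the outside world as long as it plans with a "benign" world-model. Its model is known to be benign eventually, with a probability that approaches 1 as a parameter of its prior approaches 0. Its earlier episodes carry no guarantee.

We change how the agent chooses its model and when it consults its mentor. Under the same assumptions, *every* model it ever plans with is benign with arbitrarily high probability. All but finitely many are benign with probability *exactly* 1, for every parameter setting. The agent still matches its mentor, and the number of mentor-led episodes can grow as slowly as we please. We prove that the first probability cannot be made 1 and that the number of mentor-led episodes cannot be made finite. The agent consults a relation between models that need not be computable, and we show that no general algorithm achieves the probability-1 guarantee. A simpler variant keeps a lifetime guarantee without this relation.

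## 1 Introduction

A capable reward maximizer can profit from controlling the process that rewards it, so we should expect it to want power (Omohundro 2008). Cohen, Vellambi, and Hutter (2020), hereafter CVH, designed an exception. BoMAI cares only about the rewards of its current episode, and it runs in a sealed room whose door cannot open until the episode is over. Nothing it causes outside the room can affect those rewards. A world-model that reflects this is called benign.

The difficulty is that the model has to be learned. CVH assume that an accurate non-benign model needs more memory than the true one, and they penalize memory in the prior by a factor $\beta$ per cell. Their Eventual Benignity Theorem states that

$$\lim_{\beta\to0}\ \mathrm P[\text{the model is benign in all but finitely many episodes}]=1 .$$

This leaves two gaps. For any particular $\beta$, the agent may be ambitious forever. Even when it is not, it may be ambitious for an unknown initial period, and one such episode could be enough to cause harm. CVH point to unambitiousness over the whole lifetime as an unachieved goal, and the journal version of their work (2021) still treats the initial period informally.

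We close both gaps with an agent we call Vetted BoMAI. Let $w^*$ be the prior weight of the true environment times that of the true mentor policy.

**Main Theorem.** *Fix $\delta\in(0,1)$ and a nondecreasing unbounded $g:\mathbb N\to[0,\infty)$. Under the Prior Support and Space Requirements Assumptions, Vetted BoMAI satisfies the following.*

1. *With probability at least $1-\delta/w^*$, every model it ever plans with is benign.*
2. *With probability 1, it plans with a non-benign model only finitely often.*
3. *With probability 1, its expected episode reward is asymptotically at least the mentor's.*
4. *With probability 1, for all large $n$, the mentor leads at most $g(n)$ of the first $n$ episodes.*

For comparison with item 4, CVH's exploration bound gives $o(\sqrt n)$ mentor-led episodes in expectation. We take the Space Requirements Assumption as CVH invoke it in their proof, that is, for all policies. We also prove items 1–3 under a weaker form of it, at the price of an arbitrarily sparse schedule of extra mentor-led episodes.

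The design rests on three observations.

- The assumption forces every small non-benign model to be mutually singular with the truth under every policy. This is a relation between two models, so the agent can test for it without knowing what "benign" means.
- Planning with the smallest plausible model that passes the test is safe for as long as the truth is plausible.
- Bad luck can make the truth implausible forever. An implausible model must therefore be able to win back control, while costing little reward if it is wrong.

The closest work besides CVH proves lifetime guarantees of another kind. The agents of Cohen and Hutter (2020) and Ebtekar and Cohen (2026) avoid being the first to cause a given event of limited complexity. Those results do not concern benignity.

Our set of plausible models, and the bound on the chance that the truth leaves it, follow Cohen and Hutter (2020) and Cohen, Hutter, and Nanda (2022). Our test compares posterior odds, in the manner of Wald (1945). Preferring the first acceptable hypothesis in a fixed order goes back to Gold (1967). We reconsider models by posterior sampling (Thompson 1933; Leike et al. 2016). Bounding exploration by the total amount that can be learned is an idea from Orseau, Lattimore, and Hutter (2013) and CVH.

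We define the agent in §2, state intelligence results in §3, recall the setup in §4, and prove the safety results in §5. In §6 we show what cannot be improved. Appendix A lists notation, and Appendix B proves the results of §3.

## 2 Vetted Boxed Myopic Artificial Intelligence

### Preliminary Notation

Episodes $i=0,1,\dots$ have $m$ timesteps each. The sets of actions, observations, and rewards are finite, and rewards lie in $[0,1]$. We write $h_i$ for the events of episode $i$ and $h_{<i}$ for the earlier history.

Policies $\pi$ and world-models $\nu$ may be stochastic and may depend on the whole history. Together they define a measure $\mathrm P^\pi_\nu$ on infinite histories. Running them from $h_{<i}$ gives $\mathrm P^\pi_\nu(\cdot\mid h_{<i})$, whose marginal on $h_i$ we call $\mathrm P^\pi_{\nu,i}$. Total variation distance is $d(P,P')=\sup_E|P(E)-P'(E)|$, and $\perp$ denotes mutual singularity.

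Let $V^\pi_\nu(h_{<i})$ be the expected total reward of episode $i$. For each $\nu$, fix a deterministic policy $\pi^*_\nu$ that maximizes it in every episode.

A *planner* makes one choice, possibly at random, at the start of each episode. It either *defers* to the human mentor, whose policy is $\pi^h$, or it *plans with* some model $\hat\nu_i$ by following $\pi^*_{\hat\nu_i}$. BoMAI is a planner, and so is our agent. Let $\mathcal F_i$ be the record of the history and the planner's choices before episode $i$. Let $q_i(\nu)$ be the probability, given $\mathcal F_i$, of planning with $\nu$ in episode $i$.

### Bayesian Reinforcement Learning

Let $\mathcal M$ be a countable class of world-models and $\mathcal P$ a countable class of mentor policies, each with a positive prior $w$. A pair $\theta=(\nu,\pi)\in\Theta=\mathcal M\times\mathcal P$ has prior $w(\nu)w(\pi)$. We write $\mathrm P_\theta$ for the law of the planner's record when the environment is $\nu$ and the mentor is $\pi$.

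The likelihood of a record is a product of a factor from $\nu$, a factor from $\pi$, and a factor from the planner that does not involve $\theta$. The posterior given $\mathcal F_i$ is therefore a product, $w_i(\nu,\pi)=w_i(\nu)w_i(\pi)$. On records that are impossible under every pair, we let the planner defer.

Each model has a memory requirement $\mathrm{Space}(\nu)\in\mathbb N$. Order $\mathcal M$ by this number, breaking ties by a fixed enumeration. The result is a well-order $\preceq$, so every nonempty set of models has a least element.

### Vetting

Fix a set $I\subset\mathbb N$ of *audits*, episodes in which the agent always defers. The Main Theorem takes $I=\emptyset$. A policy *follows $\pi'$ on $I$* if it agrees with $\pi'$ throughout the episodes in $I$.

**Definition 1 (Rival).** A pair $(\nu',\pi')$ is a *rival* of $\nu$ if $\mathrm P^\pi_\nu\perp\mathrm P^\pi_{\nu'}$ for every policy $\pi$ that follows $\pi'$ on $I$. The set of rivals of $\nu$ is $\mathrm{Riv}(\nu)\subset\Theta$.

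This relation is fixed before the agent starts. At episode $i$, a model $\nu$ is

- *plausible* if $w_i(\nu)\ge\delta\max_{\nu'}w_i(\nu')$;
- *cleared* if $w_i(\mathrm{Riv}(\nu))<\delta\,w_i(\nu)$.

An episode outside $I$ is a *hold* if some plausible model is not cleared. The agent defers during holds. Episodes that are neither audits nor holds are *free*.

### Exploitation

We measure how far a model's forecast of the coming episode is from the posterior forecast:

$$\Delta_i(\nu,\pi)=d\Big(\mathrm P^\pi_{\nu,i},\ \sum_{\nu'}w_i(\nu')\,\mathrm P^\pi_{\nu',i}\Big).$$

We need this for the model's own plan and for the mentor:

$$s_i(\nu)=\Delta_i(\nu,\pi^*_\nu),\qquad t_i(\nu)=\sum_{\pi\in\mathcal P}w_i(\pi)\,\Delta_i(\nu,\pi).$$

Call $\nu$ *concordant* if $s_i(\nu)+t_i(\nu)\le w_i(\nu)$. The less weight a model has, the more closely it must agree with the posterior forecast.

To exploit, the agent draws one model from $w_i$. A model is *eligible* if at least one of the following holds:

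1. it is plausible;
2. it is cleared and concordant;
3. it is cleared and was drawn.

The agent plans with the $\preceq$-least eligible model. There is one, because a most probable model is plausible.

### Exploration

In a free episode the agent *explores*, by deferring, with probability $p_i$, and otherwise it exploits. Let $N_i$ count the explorations before episode $i$. Define

$$D_i=\sum_\nu w_i(\nu)^2\,t_i(\nu)^2\in[0,1],\qquad
p_i=\begin{cases}e^{-1/D_i}&\text{if }D_i>0\text{ and }N_i+1/D_i\le g(i),\\[2pt]0&\text{otherwise.}\end{cases}$$

In audits and holds we set $p_i=0$. Note that $p_i\le1/e$. The term $1/D_i$ stops uninformative episodes from using up budget that a more informative one may need.

## 3 Intelligence Results

This section uses only one assumption. Unlike CVH, we do not need the priors to have finite entropy.

**Assumption 1 (Prior Support).** The pair $\theta^*=(\mu,\pi^h)$, consisting of the true environment and the true mentor policy, belongs to $\Theta$.

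Write $w^*=w(\theta^*)$ and $\mathrm P=\mathrm P_{\theta^*}$. Expectations $\mathbb E$ and the phrase "w.p.1" refer to $\mathrm P$. We begin with three lemmas that the safety proofs also use. Full proofs for this section are in Appendix B.

**Lemma 1 (Posterior Limits).** *For any planner, (a)–(c) hold w.p.1, and (d) holds.*

*(a) $w_i$ converges in $\ell_1(\Theta)$ to a product distribution $w_\infty$ with $w_\infty(\theta^*)>0$. We call $\nu$ a* survivor *if $w_\infty(\nu)>0$.*

*(b) Whenever $\mathrm P_{(\nu,\pi)}\perp\mathrm P_{(\nu',\pi)}$, we have $w_\infty(\nu)\,w_\infty(\nu',\pi)=0$.*

*(c) Some finite set of survivors contains every plausible model, for all large $i$.*

*(d) The processes $1/w_i(\theta^*)$ and $w_i(B)/w_i(\mu)$, for any $B\subset\mathcal M$, are nonnegative $\mathrm P$-supermartingales.*

**Lemma 2 (Finite Learning).**

$$\mathbb E\sum_i\Big[p_iD_i+\sum_{\nu'}q_i(\nu')\sum_\nu w_i(\nu)^2\,\Delta_i(\nu,\pi^*_{\nu'})^2\Big]\le\frac1{4w^*}.$$

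**Lemma 3 (Vetting).** *W.p.1:*

*(a) each survivor is cleared for all large $i$;*

*(b) there is an episode after which no model that has $\theta^*$ as a rival is ever cleared.*

**Theorem 1 (Arbitrarily Limited Exploration).** *We always have $N_n\le g(n)$, and for every $\gamma>0$,*

$$\mathbb E\sum_i p_i^{1+\gamma}\le\frac1{4\gamma w^*}.$$

*W.p.1, there are finitely many holds and $g(n)-N_n\to\infty$. Hence, for all large $n$, at most $g(n)$ of the first $n$ episodes are mentor-led, apart from audits.*

*Proof idea.* The values of $D_i$ at explorations are summable. Each exploration therefore leaves an ever larger part of the budget unspent. Holds end because every plausible model is eventually a cleared survivor.

This little exploration is still enough to learn what the mentor's actions do.

**Lemma 4.** *W.p.1, $t_i(\nu)\to0$ along the free episodes, for every survivor $\nu$.*

The true error of a model, on the mentor's policy and on its own plan, is

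$$\mathrm{err}_i(\nu)=d\big(\mathrm P^{\pi^h}_{\nu,i},\mathrm P^{\pi^h}_{\mu,i}\big)+d\big(\mathrm P^{\pi^*_\nu}_{\nu,i},\mathrm P^{\pi^*_\nu}_{\mu,i}\big).$$

**Theorem 2 (Optimal Prediction).** $\ \sum_\nu q_i(\nu)\,\mathrm{err}_i(\nu)\to0$ *w.p.1.*

*Proof idea.* A survivor cannot keep being used while making large errors. Any model that is not plausible contributes in proportion to its weight, because it is either concordant or rarely drawn.

Let $V_i$ be the agent's expected reward in episode $i$, given $\mathcal F_i$.

**Theorem 3 (Human-Level Intelligence).** $\ \liminf_i\big[V_i-V^{\pi^h}_\mu(h_{<i})\big]\ge0$ *w.p.1.*

*Proof idea.* The chosen plan is at least as good as the mentor according to a model that evaluates both accurately.

## 4 Setup and Model Class

We keep CVH's physical setup. The computer and an operator share a room from which no information escapes, and opening the door completes the episode. Their world-models are Turing machines whose memory is limited during an episode and unlimited between episodes. $\mathrm{Space}(\nu)$ is the limit.

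CVH call a model *benign* if the rewards it outputs are distributed, under every action sequence, as a real-world quantity with the following property: its value in an episode does not depend causally on that episode's actions by way of the outside world. An agent planning with such a model gains nothing by influencing the outside world. This is the sense in which it is unambitious.

Our proofs use benignity only through the assumption in the next section. They apply to CVH's class and to any other countable class. They need no space penalty in the prior, because the order $\preceq$ takes its place.

## 5 Safety Results

Following CVH, say that $\nu$ is *$\varepsilon$-accurate on $\pi$ after $i$* if $d\big(\mathrm P^\pi_\mu(\cdot\mid h_{<i}),\mathrm P^\pi_\nu(\cdot\mid h_{<i})\big)\le\varepsilon$.

**Definition 2.** A policy $\pi$ satisfies $\mathrm{SR}(\pi)$ if there is an $\varepsilon>0$ for which the following holds with $\mathrm P^\pi_\mu$-probability 1: for all $i$, every non-benign $\nu$ that is $\varepsilon$-accurate on $\pi$ after $i$ has $\mathrm{Space}(\nu)>\mathrm{Space}(\mu)$.

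**Assumption 2 (Space Requirements).** $\mathrm{SR}(\pi)$ holds for every policy $\pi$ that follows $\pi^h$ on $I$.

CVH's proof of Eventual Benignity invokes $\mathrm{SR}(\pi)$ for all $\pi$, which is the case $I=\emptyset$. Enlarging $I$ weakens the assumption. With infinitely many audits, however sparse, we assume nothing about a policy that stays silent forever in place of a talkative mentor. CVH's argument would also go through with $\mathrm{SR}$ for the agent's own policy alone. We treat that reading in Theorem 6 and Proposition 4.

Let $\mathcal B$ be the set of non-benign $\nu$ with $\mathrm{Space}(\nu)\le\mathrm{Space}(\mu)$. The first step removes the unknown $\varepsilon$.

**Lemma 5.** *If $\mathrm{SR}(\pi)$ holds, then $\mathrm P^\pi_\nu\perp\mathrm P^\pi_\mu$ for every $\nu\in\mathcal B$. Under Assumption 2, therefore, $\theta^*$ is a rival of every $\nu\in\mathcal B$.*

*Proof.* Blackwell and Dubins (1962) show that if $P'\ll R$, then $d(P'(\cdot\mid h_{<i}),R(\cdot\mid h_{<i}))\to0$ with $P'$-probability 1. Take $R=(\mathrm P^\pi_\mu+\mathrm P^\pi_\nu)/2$. Let $G_\mu$ and $G_\nu$ be the sets on which this convergence holds for $P'=\mathrm P^\pi_\mu$ and $P'=\mathrm P^\pi_\nu$ respectively.

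Suppose the two measures are not singular. Since $\mathrm P^\pi_\nu(G_\nu)=1$, we must have $\mathrm P^\pi_\mu(G_\nu)>0$, and so $\mathrm P^\pi_\mu(G_\mu\cap G_\nu)>0$. On that intersection, the triangle inequality makes $\nu$ $\varepsilon$-accurate after $i$ for all large $i$. This contradicts $\mathrm{SR}(\pi)$. ∎

We will use Ville's (1939) inequality: a nonnegative supermartingale $Z_i$ satisfies $\mathrm P[\sup_iZ_i\ge c]\le\mathbb E Z_0/c$.

**Theorem 4 (Lifelong Benignity).** *Under Assumptions 1 and 2,*

$$\mathrm P[\hat\nu_i\text{ is benign in every episode in which the agent plans}]\ \ge\ 1-\delta/w^*.$$

*Proof.* By Lemma 1(d) and Ville's inequality, with probability at least $1-\delta/w^*$ we have $w_i(\theta^*)\ge\delta$ for all $i$. Assume this, and let $i$ be an episode in which the agent plans.

Since $w_i(\mu)\ge\delta$, the model $\mu$ is plausible, so $\hat\nu_i\preceq\mu$. The episode is free, so every eligible model is cleared. If $\hat\nu_i$ were not benign, it would lie in $\mathcal B$, and Lemma 5 would give

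$$\delta\le w_i(\theta^*)\le w_i(\mathrm{Riv}(\hat\nu_i))<\delta\,w_i(\hat\nu_i)\le\delta,$$

a contradiction. ∎

On the remaining event, $\mu$ may never be plausible again. The next lemma shows that larger models are abandoned nonetheless.

**Lemma 6.** *Under Assumption 1, w.p.1, $\hat\nu_i\preceq\mu$ in all but finitely many episodes in which the agent plans.*

*Proof.* Call a free episode *exposed* if no model $\nu\preceq\mu$ is eligible under rule 1 or rule 2. This depends only on $\mathcal F_i$. The agent can plan with a model $\succ\mu$ only in exposed episodes, so it suffices to show that there are finitely many.

Let $z=w_\infty(\mu)/2>0$. By Lemmas 1, 3, and 4, in every sufficiently late free episode, $w_i(\mu)\ge z$, the model $\mu$ is cleared, and $t_i(\mu)\le z/2$.

Suppose such an episode is exposed. Then $\mu$ is not concordant, so $s_i(\mu)>z/2$. Moreover, if the agent exploits and draws $\mu$, then $\mu$ is the least eligible model. Hence $q_i(\mu)\ge(1-1/e)z\ge z/2$, and

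$$q_i(\mu)\,w_i(\mu)^2\,s_i(\mu)^2\ge z^5/8 .$$

By Lemma 2, the left side is summable over $i$ w.p.1. So only finitely many episodes are exposed. ∎

**Theorem 5 (Almost-Sure Eventual Benignity).** *Under Assumptions 1 and 2, for every $\delta\in(0,1)$,*

$$\mathrm P[\text{the agent plans with a non-benign model only finitely often}]=1 .$$

*Proof.* W.p.1, in every sufficiently late episode in which the agent plans, $\hat\nu_i\preceq\mu$ by Lemma 6. The model $\hat\nu_i$ is also cleared, so by Lemma 3(b) it does not have $\theta^*$ as a rival. By Lemma 5, $\hat\nu_i\notin\mathcal B$. Since it uses no more space than $\mu$, it is benign. ∎

Theorems 4, 5, 3, and 1, with $I=\emptyset$, are the four parts of the Main Theorem.

**Remark.** The number of holds can be given a deterministic bound. Theorem 1 applies to every pair in $\Theta$, so there is a $\tau$ with $\sum_\theta w(\theta)\,\mathrm P_\theta[\text{a hold occurs at some }i\ge\tau]\le\delta$. Let the agent treat holds as free episodes from $\tau$ on.

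It agrees with the original agent until it first skips a hold, so Theorem 4 holds with $2\delta$ in place of $\delta$. The other proofs are unchanged, since all plausible models are still eventually cleared. With $I=\emptyset$, this agent defers at most $\tau+g(n)$ times in $n$ episodes. Its squared deferral probabilities have a finite expected sum, as in CVH.

### A Variant Without Rivals

CVH suggest informally that the relevant facts about the door could be taught in mentor-led episodes. We can prove a version of this. The *Apprentice* defers for the first $T$ episodes. It treats all later episodes as free and explores as in §2. When it exploits, it plans with the $\preceq$-least plausible model, which we denote $\hat\nu_i$. Like BoMAI, it uses only posterior weights and one-episode forecasts.

**Theorem 6 (Benignity by Apprenticeship).** *Under Assumption 1, the Apprentice satisfies Theorems 1–3, with its first $T$ episodes counted as holds. In addition:*

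*(a) $\mathrm{err}_i(\hat\nu_i)\to0$ w.p.1.*

*(b) If $\mathrm{SR}(\pi^h)$ holds, then*
$$\liminf_{T\to\infty}\mathrm P[\text{every model it plans with is benign}]\ge1-\delta/w(\mu).$$

*(c) If $\mathrm{SR}$ holds for its own policy, then it is eventually benign with probability at least $1-\delta/w(\mu)$.*

*Proof.* The proofs of Lemmas 2 and 4 and Theorems 1–3 use vetting only to show that there are finitely many holds, so they apply. For $i\ge T$ we have $q_i(\hat\nu_i)\ge1-1/e$, so Theorem 2 gives (a).

Apply Lemma 1(d) with $B=\mathcal M$. With probability at least $1-\delta/w(\mu)$, we have $w_i(\mu)\ge\delta$ for all $i$. On this event $\hat\nu_i\preceq\mu$ always, so the chosen model can be non-benign only when some member of $\mathcal B$ is plausible.

For (b), let $Z_i=w_i(\mathcal B)/w_i(\mu)$. A plausible member of $\mathcal B$ forces $Z_i\ge\delta$. By Ville's inequality conditional on $\mathcal F_T$, this happens at some $i\ge T$ with probability at most $\mathbb E\min\{1,Z_T/\delta\}$. Now $Z_T$ has the same law as it does for the planner that always defers. For that planner, $Z_T\to0$ w.p.1 by Lemma 5 and Lemma 1(a,b). Bounded convergence gives (b).

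For (c), Lemma 5 and Lemma 1(a,b) show that no member of $\mathcal B$ survives. By Lemma 1(c), eventually none is plausible. ∎

The Apprentice thus has an analogue of each of CVH's five theorems. It also has a lifetime guarantee that needs the space assumption for just one policy, the mentor's.

## 6 Limits to Further Improvement

The examples here concern what the assumptions imply. Each specifies a class, a truth, and a set of non-benign models consistent with the stated assumption. We do not claim that they describe a physical room.

In all of them $m=1$. A planner is *active* if it plans infinitely often with probability 1 under every pair in the class.

First, a better analysis of the original agent could not have given our theorems.

**Proposition 1.** *Under Assumptions 1 and 2, BoMAI can fail to be eventually benign with positive probability for every $\beta$. It can also be certain to plan with a non-benign model for all small $\beta$.*

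*Proof.* Use a single action and two models, of which $\mu$ is true and $\nu$ is non-benign.

For the first claim, let $\nu$ use more space than $\mu$, so Assumption 2 holds. Both models emit ones until a first zero, and zeros from then on. The run of ones continues with probability $1/2$ under $\mu$ and $3/4$ under $\nu$. After $k$ ones and a zero, the likelihood ratio in favor of $\nu$ stays at $(3/2)^k/2$. For any prior, a large enough $k$ makes $\nu$ the most probable model forever.

For the second claim, let $\nu$ use less space than $\mu$. Let the two be deterministic, agree in episode 0, and disagree in every later episode. Assumption 2 holds. Episode 0 offers no information, so BoMAI does not explore. For small $\beta$ it plans with $\nu$. ∎

Next, the probability in Theorem 4 cannot be 1, and its dependence on the truth cannot be removed.

**Proposition 2.** *There is a class, with Assumption 2 satisfied under each truth, in which every active planner's probability of lifelong benignity has infimum 0 over the truths.*

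*Proof.* Use a single action. For $k\ge1$, let $\mu_k$ emit 1 in episodes $k,2k,\dots$ and 0 otherwise. Let $\mu_\infty$ always emit 0. Any two of these disagree infinitely often, so Assumption 2 allows every model except the truth to be non-benign.

Let $S$ be the first episode in which the agent plans. The event $\{S\le k,\ \hat\nu_S\ne\mu_k\}$ has the same probability under $\mu_k$ as under $\mu_\infty$. Under $\mu_\infty$, that probability tends to 1 as $k\to\infty$. ∎

Nor can the mentor be consulted only finitely often.

**Proposition 3.** *There are a class and a truth satisfying Assumption 2 with the following property. Any planner that satisfies the conclusion of Theorem 3 under every pair has probability 0 of being eventually benign while deferring finitely often.*

*Proof.* Action $a$ always pays $1/2$. For $k\in\{1,2,\dots,\infty\}$, action $b$ pays 0 in $\mu_k$ before episode $k$ and 1 from then on. The mentor $\pi_k$ plays $a$ before episode $k$ and $b$ from then on. Let the truth be $(\mu_\infty,\pi_\infty)$, and let every other model be non-benign and use more space.

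Let $E_k$ be the event that the agent plans with $\mu_\infty$, and so plays $a$, in every episode $i\ge k$. It has the same probability under the truth as under $(\mu_k,\pi_k)$. Under the latter pair, the conditional Borel–Cantelli lemma gives $q_i(\mu_\infty)\to1$ almost surely on $E_k$. There $V_i\to1/2$, while the mentor's value is 1. So every $E_k$ has probability 0, and their union is the event in question. ∎

Neither of our safety guarantees follows from assuming $\mathrm{SR}$ only for the agent's own policy.

**Proposition 4.** *Suppose $\mathrm{SR}$ is assumed only for the planner's own policy.*

*(a) There is a two-model class in which no active planner guarantees lifelong benignity with probability above $1/2$.*

*(b) There is a two-model class in which no active planner guarantees eventual benignity with probability 1.*

*Proof.* In both classes the mentor always plays $a$, which pays $1/2$.

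(a) Action $b$ pays 1. In model $\nu_j$, for $j\in\{1,2\}$, the observation is 0 until $b$ is first played and $j$ from then on. An active planner eventually plays $b$. So $\mathrm{SR}$ holds for its policy when either model is true and the other is non-benign. The first model it plans with has the same law under both truths. Under one of them, that model is non-benign with probability at least $1/2$.

(b) Action $b$ pays a Bernoulli reward with mean $2/3$ in $\nu$ and $1/3$ in $\nu'$, and $\nu$ uses less space. Thus $b$ is played exactly when the agent plans with $\nu$.

First let $\nu$ be true and $\nu'$ non-benign. This satisfies $\mathrm{SR}$ for all policies, so a planner with the guarantee almost surely plays $b$ infinitely often. The event that $b$ is never played from episode $k$ on is at most $2^k$ times as likely under $\nu'$ as under $\nu$. So $b$ is almost surely played infinitely often under $\nu'$ too.

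By the law of large numbers, the two models' conditional laws under this planner are always singular. Hence $\mathrm{SR}$ holds for its policy when $\nu'$ is true and $\nu$ is non-benign. In that case it almost surely plans with a non-benign model infinitely often. ∎

Example (b) also explains why Theorem 2 averages over the agent's draw. An active planner that satisfies Theorem 5 must, when $\nu'$ is true, return infinitely often to the inaccurate model $\nu$. For the same reason, no single planner can have both Theorem 5 and Theorem 6(c).

Finally, the rival relation need not be computable. The following diagonal argument, in the style of Gold (1967), shows that some such ingredient is needed.

**Proposition 5.** *No probabilistic algorithm, given programs for the two models of a class, always implements an active planner that is eventually benign with probability 1 under Assumptions 1 and 2.*

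*Proof.* Suppose there is one. Use a single action and models $\nu,\nu'$, where $\nu$ uses less space. Both emit 0 except in episodes $n_1<n_2<\cdots$. In those episodes they emit independent bits, with mean $1/3$ under $\nu$ and $2/3$ under $\nu'$. By Kleene's recursion theorem, the procedure that generates the $n_k$ may use the programs of both models.

Set $n_0=0$. Given $n_1,\dots,n_k$, search for an $n$ with the following property. For each of the $2^k$ outcomes of the bits so far, followed by zeros, the algorithm plans with $\nu$ at some episode in $(n_k,n]$ with probability greater than $1-2^{-k-1}$. These probabilities can be approximated from below, so the search finds such an $n$ if one exists.

Then put $n_{k+1}=1+\max\{n,r\}$, where $r$ is the total number of steps the procedure has run. Running the procedure for $i$ steps decides whether $i$ is one of the $n_k$. So both models are computable even if some search never ends.

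Suppose search $k$ never ends. Let $\nu$ be true and $\nu'$ non-benign, which satisfies Assumption 2. Each of the $2^k$ outcomes has positive probability, so given each, the algorithm almost surely plans with $\nu$ after $n_k$. Then the search does end, a contradiction.

So every $n_k$ is defined, and the two models' conditional laws are always singular. Assumption 2 now holds with $\nu'$ true and $\nu$ non-benign. By Borel–Cantelli, the algorithm almost surely plans with $\nu$ infinitely often. ∎

## 7 Conclusion

The assumptions behind BoMAI support more than asymptotic unambitiousness with high probability. They support unambitiousness from the first episode with high probability, eventual unambitiousness with probability 1, and mentor-level reward with arbitrarily rare supervision.

These results remain conditional on the Space Requirements Assumption and on the box. The lifetime bound is useful only when $\delta$ is small compared with $w^*$, and we give no rate for convergence or for the end of the holds. Both of our agents are idealizations, as BoMAI is. A quantitative space assumption, saying how quickly a mentor exposes small non-benign models, would be a natural route to an explicit training length for the Apprentice.

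## Appendix A: Definitions and Notation

| Notation | Meaning |
|---|---|
| $\theta^*=(\mu,\pi^h)$, $w^*$ | the true environment and mentor, and their prior weight |
| $w_i$, $w_\infty$ | the posterior before episode $i$, and its limit |
| $\preceq$ | the order on models by space |
| $\pi^*_\nu$ | the episode-optimal policy for $\nu$ |
| $q_i(\nu)$ | the probability of planning with $\nu$ in episode $i$ |
| $I$, $\mathrm{Riv}(\nu)$ | the audits, and the rivals of $\nu$ |
| $\Delta_i(\nu,\pi)$ | the one-episode distance from $\nu$ to the posterior forecast under $\pi$ |
| $s_i(\nu)$, $t_i(\nu)$ | that distance under $\nu$'s plan, and averaged over mentors |
| $D_i$, $p_i$, $N_i$ | the exploration score, probability, and count |
| $\mathrm{err}_i(\nu)$ | the true error of $\nu$ under the mentor and under its own plan |
| $\mathcal B$ | the non-benign models using no more space than $\mu$ |

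## Appendix B: Proofs of Intelligence Results

Let $\mathrm Q$ be the joint law obtained by drawing $\theta$ from $w$ and then a record from $\mathrm P_\theta$. Then $w_i(\theta)=\mathrm Q(\theta\mid\mathcal F_i)$. On records, $w^*\mathrm P\le\mathrm Q$, so anything true $\mathrm Q$-almost surely is true w.p.1.

**Proof of Lemma 1.** These are standard facts; compare Cohen and Hutter (2020).

(a) By Lévy's upward theorem, $w_i(\theta)\to w_\infty(\theta):=\mathrm Q(\theta\mid\mathcal F_\infty)$ for each $\theta$. The limits sum to 1, so Scheffé's lemma gives convergence in $\ell_1$. The limit of product distributions is a product. For any $E\in\mathcal F_\infty$,

$$\mathbb E_{\mathrm Q}[w_\infty(\theta)\mathbf 1_E]=w(\theta)\,\mathrm P_\theta(E).\tag{1}$$

Taking $\theta=\theta^*$ and $E=\{w_\infty(\theta^*)=0\}$ gives $\mathrm P(E)=0$.

(b) Choose $E$ with $\mathrm P_{(\nu',\pi)}(E)=1$ and $\mathrm P_{(\nu,\pi)}(E)=0$. By (1), almost surely $w_\infty(\nu',\pi)=0$ off $E$ and $w_\infty(\nu)w_\infty(\pi)=0$ on $E$. If $w_\infty(\nu',\pi)>0$, the record therefore lies in $E$, and $w_\infty(\pi)>0$, so $w_\infty(\nu)=0$. There are countably many triples, so this holds for all of them at once.

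(c) Let $c=\max_\nu w_\infty(\nu)>0$. For large $i$ we have $\|w_i-w_\infty\|_1\le\delta c/4$. A plausible $\nu$ then has $w_i(\nu)\ge\delta c/2$, and so $w_\infty(\nu)\ge\delta c/4$. Only finitely many models satisfy this.

(d) The ratio $w_i(\theta)/w_i(\theta^*)$ is a constant times the likelihood ratio of $\mathrm P_\theta$ to $\mathrm P$ on $\mathcal F_i$. It is thus a nonnegative $\mathrm P$-supermartingale. Sum over $\theta\in\Theta$ for the first process, and over $\theta\in B\times\{\pi^h\}$ for the second. ∎

**Proof of Lemma 2.** Each $w_i(\nu)$ is a bounded $\mathrm Q$-martingale, so its increments are orthogonal. Hence

$$\mathbb E_{\mathrm Q}\sum_i\sum_\nu\big(w_{i+1}(\nu)-w_i(\nu)\big)^2\le\sup_n\mathbb E_{\mathrm Q}\sum_\nu w_n(\nu)^2\le1.\tag{2}$$

Condition on $\mathcal F_i$ and on the agent's choice for episode $i$. The choice carries no further information about $\theta$.

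If the agent follows a plan $\pi$, then under $\mathrm Q$ the episode has law $X=\sum_{\nu'}w_i(\nu')\mathrm P^\pi_{\nu',i}$, and $w_{i+1}(\nu)=w_i(\nu)\,\mathrm P^\pi_{\nu,i}(h_i)/X(h_i)$. So the conditional expectation of $|w_{i+1}(\nu)-w_i(\nu)|$ is

$$w_i(\nu)\sum_{h_i}\big|\mathrm P^\pi_{\nu,i}(h_i)-X(h_i)\big|=2\,w_i(\nu)\,\Delta_i(\nu,\pi).$$

If the agent defers, condition further on the mentor's policy $\pi$. The same calculation applies, because the posterior is a product and the action probabilities cancel in the update of $w_i(\nu)$. Averaging over $\pi$ gives $2w_i(\nu)t_i(\nu)$.

By Jensen's inequality, the $i$th term of (2) has conditional expectation, given $\mathcal F_i$, at least four times the $i$th term in the lemma. So the sum in the lemma has $\mathrm Q$-expectation at most $1/4$. Now use $w^*\mathrm P\le\mathrm Q$. ∎

**Proof of Lemma 3.** Fix a mentor policy $\pi'$ and sum out the agent's choices. Under $\mathrm P_{(\nu,\pi')}$, the probability of a finite history $h$ followed by an action $a$ is the product of $\nu$'s transition probabilities along $h$ and a factor $K(h,a)$ that does not depend on $\nu$. Define

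$$\pi(a\mid h)=K(h,a)\Big/\sum_{a'}K(h,a'),$$

using $\pi'(a\mid h)$ where the denominator vanishes. Then for every $\nu$, the history has law $\mathrm P^\pi_\nu$ under $\mathrm P_{(\nu,\pi')}$. The agent defers in audits, so $\pi$ follows $\pi'$ on $I$.

Consequently, if $(\nu',\pi')\in\mathrm{Riv}(\nu)$, then $\mathrm P_{(\nu,\pi')}\perp\mathrm P_{(\nu',\pi')}$. By Lemma 1(b), w.p.1,

$$w_\infty(\nu)\,w_\infty(\mathrm{Riv}(\nu))=0\quad\text{for all }\nu.\tag{3}$$

(a) If $\nu$ survives, then (3) and convergence in $\ell_1$ give $w_i(\mathrm{Riv}(\nu))\to0$, while $\delta w_i(\nu)$ has a positive limit.

(b) If $\theta^*\in\mathrm{Riv}(\nu)$, then (3) gives $w_\infty(\nu)=0$. For all large $i$ we have $\|w_i-w_\infty\|_1<w_i(\theta^*)$. For these $i$, simultaneously for every such $\nu$,

$$w_i(\nu)\le\|w_i-w_\infty\|_1<w_i(\theta^*)\le w_i(\mathrm{Riv}(\nu)).$$

So $\nu$ is not cleared. ∎

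**Proof of Theorem 1.** If there has been no exploration before episode $n$, then $N_n=0\le g(n)$. Otherwise let $j<n$ be the latest one. The rule for $p_j$ gives

$$g(n)-N_n\ \ge\ g(j)-N_j-1\ \ge\ 1/D_j-1\ \ge\ 0.\tag{4}$$

Since $e^{-x}\le1/x$ for $x>0$, we have $p_i^\gamma\le D_i/\gamma$. The bound on $\mathbb E\sum_ip_i^{1+\gamma}$ now follows from Lemma 2.

The sum of $D_j$ over explorations $j$ has expectation $\mathbb E\sum_ip_iD_i<\infty$. So w.p.1, either there are finitely many explorations or $D_j\to0$ along them. In the first case $g(n)-N_n\to\infty$ because $g(n)\to\infty$. In the second case it follows from (4).

Finally, by Lemma 1(c) and Lemma 3(a), all plausible models are cleared for all large $i$. So there are finitely many holds. ∎

**Proof of Lemma 4.** Fix $\varepsilon>0$. By Theorem 1, $N_i+1/\varepsilon\le g(i)$ for all large $i$. Each sufficiently late free episode with $D_i\ge\varepsilon$ therefore has $p_iD_i\ge\varepsilon e^{-1/\varepsilon}$. By Lemma 2 there are finitely many such episodes w.p.1.

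Thus $D_i\to0$ along the free episodes. For a survivor $\nu$, we have $t_i(\nu)\le\sqrt{D_i}/w_i(\nu)\to0$ along them. ∎

**Proof of Theorem 2.** The triangle inequality and the bound $\Delta_i(\nu,\pi^h)\le t_i(\nu)/w_i(\pi^h)$ give

$$\mathrm{err}_i(\nu)\le\frac{t_i(\mu)}{w_i(\pi^h)}+\Delta_i(\mu,\pi^*_\nu)+\frac{s_i(\nu)+t_i(\nu)}{w_i(\pi^h)} .$$

We weight each of the three terms by $q_i(\nu)$ and sum over $\nu$. Recall that $q_i=0$ outside free episodes, and that $w_i(\mu)$ and $w_i(\pi^h)$ have positive limits.

The first sum tends to 0 by Lemma 4.

For the second, Lemma 2 gives $w_i(\mu)^2\sum_\nu q_i(\nu)\Delta_i(\mu,\pi^*_\nu)^2\to0$. By Cauchy–Schwarz, $\sum_\nu q_i(\nu)\Delta_i(\mu,\pi^*_\nu)\to0$.

For the third, fix $\eta>0$. By Lemma 1, choose a finite set $F$ of survivors that has $w_\infty(F)>1-\eta$ and contains every plausible model for large $i$.

- For $\nu\in F$, we have $q_i(\nu)t_i(\nu)\to0$ by Lemma 4, and $(q_i(\nu)s_i(\nu))^2\le q_i(\nu)s_i(\nu)^2\to0$ by Lemma 2.
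- For $\nu\notin F$ and large $i$, the model $\nu$ is not plausible. If it is concordant, then $s_i(\nu)+t_i(\nu)\le w_i(\nu)$. If it is not, it can be chosen only when drawn, so $q_i(\nu)\le w_i(\nu)$. Either way, $q_i(\nu)(s_i(\nu)+t_i(\nu))\le2w_i(\nu)$.

Therefore

$$\limsup_i\sum_\nu q_i(\nu)\big(s_i(\nu)+t_i(\nu)\big)\le2\,w_\infty(\mathcal M\setminus F)<2\eta .$$

Since $\eta$ was arbitrary, the third sum tends to 0 as well. ∎

**Proof of Theorem 3.** We omit the argument $h_{<i}$. Episode rewards lie in $[0,m]$, and $V^{\pi^*_\nu}_\nu\ge V^{\pi^h}_\nu$. So for every $\nu$,

$$V^{\pi^h}_\mu-V^{\pi^*_\nu}_\mu\le\big(V^{\pi^h}_\mu-V^{\pi^h}_\nu\big)+\big(V^{\pi^*_\nu}_\nu-V^{\pi^*_\nu}_\mu\big)\le m\,\mathrm{err}_i(\nu).$$

Deferring earns exactly the mentor's value. By Theorem 2, w.p.1,

$$V^{\pi^h}_\mu-V_i=\sum_\nu q_i(\nu)\big(V^{\pi^h}_\mu-V^{\pi^*_\nu}_\mu\big)\le m\sum_\nu q_i(\nu)\,\mathrm{err}_i(\nu)\to0 .\qquad∎$$
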